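\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Completely Exact Penalty Functions in Metric Spaces:\\
A Short Proof of the Dolgopolik--Fominyh Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Dolgopolik and Fominyh on the complete exactness of penalty functions in
metric spaces. Ekeland's variational principle is applied once, to the penalty term restricted to a sublevel set of
the penalty function. This replaces a given point by a nearby feasible point that is no worse, and the statements
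on optimal values, global minimisers, local minimisers and inf-stationary points all follow from this replacement.
The proof gives one explicit, sharp bound on the penalty parameter for all four statements, and shows that the
continuity assumption on the penalty term is unnecessary.
\end{abstract}

\section{Introduction}

Exact penalisation goes back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. One removes a constraint from an
optimisation problem and minimises $\Phi_\lambda = \mathcal{I} + \lambda \varphi$ in place of the objective function
$\mathcal{I}$, where $\varphi \ge 0$ measures the violation of that constraint. The basic question is whether a
finite value of $\lambda$ makes the two problems equivalent.

Demyanov's approach to this question \cite{Demyanov} (see also \cite{DemyanovDiPilloFacchinei}) requires that
$\varphi$ can be decreased at a uniform rate at infeasible points. His theorem on global exactness also assumes that
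$\Phi_\lambda$ attains its minimum, which is hard to check in infinite dimensions. Conditions free of this
assumption were given by Dolgopolik \cite{Unifying_I,Unifying_II}. Dolgopolik and Fominyh
\cite[Theorem~2]{DF} then proved \textit{complete} exactness: on a sublevel set of $\Phi_\lambda$ the two problems
share their local minimisers and stationary points as well. This is the Main Theorem on which the applications to
optimal control in \cite{DF,PartII} rest.

The proof in \cite[Appendix~A]{DF} consists of two separate arguments. The global statements are proved by
contradiction, with Ekeland's principle applied to the functions $\Phi_n$ as $n \to \infty$. The local statements
need two lemmas. One is a local error bound for $\varphi$, which takes a second application of Ekeland's principle
and uses the continuity of $\varphi$. The other estimates $\mathcal{I}$ from below in terms of the distance to the
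feasible set, and is used in one version for minimisers and in another for stationary points. We know of no other
proof of the full theorem. The sequel \cite{PartII} refers to \cite{DF} for it, while the recent result of Abbasov
\cite[Theorem~3.4]{Abbasov}, also based on a local error bound, concerns a neighbourhood of one local minimiser in
$\mathbb{R}^n$.

The goal of this paper is to replace both arguments by a single one. At an infeasible point, a step that decreases
$\varphi$ fast enough decreases $\Phi_\lambda$ too. Hence $\varphi$ can be driven to zero without leaving a sublevel
set of $\Phi_\lambda$. The feasible point so obtained is no worse than the starting point, which gives the global
statements. It is also close to the starting point, which gives the local ones.

The ingredients are known. Inclusion \eqref{Inclusion} and the descent estimate \eqref{Descent} below are elementary
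steps that also occur in \cite{DF}. Finding a zero of a function from a bound on its slope by Ekeland's principle is
the standard method in the theory of error bounds \cite{Ioffe,AzeCorvellec}. The device of working on a sublevel set
of a second function, which descent steps do not leave, is used by Ivanov and Zlateva \cite{IvanovZlateva} to compare
functions by their slopes. Our contribution is the observation that this device yields the whole theorem at once.

Section~\ref{Section_Theorem} contains the definitions and the statement of the theorem, and
Section~\ref{Section_Proof} contains its proof. The only outside result used is Ekeland's principle, whose usual
proof is recalled in the Appendix.

\section{Exact Penalty Functions in Metric Spaces}
\label{Section_Theorem}

We keep the notation of \cite{DF}. Let $M$ and $A$ be subsets of a metric space $(X, d)$ with
$\Omega = M \cap A \ne \emptyset$. Given $\mathcal{I} \colon X \to \mathbb{R} \cup \{ + \infty \}$, we study the
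problem
$$
  \min \: \mathcal{I}(x) \quad \text{subject to} \quad x \in \Omega, \eqno{(\mathcal{P})}
$$
whose optimal value is denoted by $\mathcal{I}^*$. Let $\varphi \colon X \to [0, + \infty]$ vanish precisely on $M$.
For $\lambda > 0$ the penalised problem is
\begin{equation} \label{Penalised}
  \min \: \Phi_\lambda(x) = \mathcal{I}(x) + \lambda \varphi(x) \quad \text{subject to} \quad x \in A.
\end{equation}
Thus $\Phi_\lambda = \mathcal{I}$ on $\Omega$. Put
$$
  S_\lambda(c) = \{ x \in A \mid \Phi_\lambda(x) < c \}, \qquad
  \Omega_\delta = \{ x \in A \mid \varphi(x) < \delta \}.
$$

\begin{definition}
Let $g \colon X \to \mathbb{R} \cup \{ + \infty \}$ be finite at a point $x$ of a set $K \subset X$. The
\textit{rate of steepest descent} of $g$ on $K$ at $x$ is
$$
  g^{\downarrow}_K(x) = \liminf_{z \to x, \; z \in K \setminus \{ x \}} \frac{g(z) - g(x)}{d(z, x)},
$$
with the value $+ \infty$ when $x$ is isolated in $K$. The point $x$ is \textit{inf-stationary} for $g$ on $K$ if
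$g^{\downarrow}_K(x) \ge 0$.
\end{definition}

In particular, a local minimiser at which $g$ is finite is inf-stationary.

\begin{theorem} \label{MainTheorem}
Suppose that $X$ is complete, $A$ is closed, and $\mathcal{I}$ and $\varphi$ are lower semicontinuous (l.s.c.) on
$A$. Let real numbers $c > \mathcal{I}^*$ and $\lambda_0, \delta, a, L > 0$ satisfy the following assumptions:
\begin{enumerate}
\item $\mathcal{I}$ is Lipschitz continuous with constant $L$ on an open set
$V \supset S_{\lambda_0}(c) \cap \Omega_\delta$;

\item $\varphi^{\downarrow}_A(x) \le - a$ whenever $x \in S_{\lambda_0}(c) \cap (\Omega_\delta \setminus \Omega)$;

\item $\eta := \inf_{x \in A} \Phi_{\lambda_0}(x) > - \infty$.
\end{enumerate}
Then for every
\begin{equation} \label{Threshold}
  \lambda > \overline{\lambda} := \max\left\{ \frac{L}{a}, \; \lambda_0 + \frac{c - \eta}{\delta} \right\}
\end{equation}
the function $\Phi_\lambda$ is completely exact on $S_\lambda(c)$, that is:
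\begin{enumerate}
\item problems $(\mathcal{P})$ and \eqref{Penalised} have the same optimal value;

\item they have the same globally optimal solutions;

\item they have the same locally optimal solutions in $S_\lambda(c)$;

\item a point of $S_\lambda(c)$ is inf-stationary for $\Phi_\lambda$ on $A$ if and only if it belongs to $\Omega$
and is inf-stationary for $\mathcal{I}$ on $\Omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~2 of \cite{DF} asserts these four statements for all $\lambda \ge \lambda^*$ with some $\lambda^*$, so it
follows by taking any $\lambda^* > \overline{\lambda}$. Two further assumptions made in \cite{DF} are not needed:
that $\varphi$ is continuous at the points of $\Omega$, and that $(\mathcal{P})$ has a globally optimal solution.
The bound \eqref{Threshold} appears in the proof of statements 3 and 4 in \cite{DF}; here it serves for all four.
\end{remark}

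\begin{remark}
The theorem can fail at $\lambda = \overline{\lambda}$. Take $X = A = [0, 1]$, $M = \{ 0 \}$,
$\mathcal{I}(x) = - L x$, $\varphi(x) = a x$, $c = 1$ and $\lambda_0 = L / (2a)$. The assumptions hold, and
$\overline{\lambda} = L / a$ when $\delta$ is large. Since $\Phi_\lambda(x) = (\lambda a - L) x$, statements 2--4
fail for $\lambda = L / a$, and statement 1 fails for every smaller $\lambda$.
\end{remark}

\section{The Proof of Theorem~\ref{MainTheorem}}
\label{Section_Proof}

We use Ekeland's variational principle in the following form.

\begin{proposition}[Ekeland \cite{Ekeland}] \label{Prp_Ekeland}
Let $Y$ be a complete metric space, $g \colon Y \to [0, + \infty)$ be l.s.c., $x \in Y$ and $b > 0$. Then there is
$y \in Y$ such that $b \, d(x, y) \le g(x)$ and $g(z) \ge g(y) - b \, d(z, y)$ for all $z \in Y$.
\end{proposition}

Fix $\lambda > \overline{\lambda}$ and write $\Phi = \Phi_\lambda$, $S = S_\lambda(c)$. Since
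$\eta \le \mathcal{I}^* < c$, we have $\lambda > \lambda_0$. Every $x \in S$ therefore satisfies
$\Phi_{\lambda_0}(x) < c$ and
$(\lambda - \lambda_0) \varphi(x) = \Phi(x) - \Phi_{\lambda_0}(x) < c - \eta < (\lambda - \lambda_0) \delta$. Hence
\begin{equation} \label{Inclusion}
  S \subset S_{\lambda_0}(c) \cap \Omega_\delta \subset V.
\end{equation}

\begin{lemma} \label{Lemma_Replacement}
No point of $S \setminus \Omega$ is inf-stationary for $\Phi$ on $A$. Moreover, for every $x \in S$ there is
$y \in \Omega$ such that
\begin{equation} \label{Replacement}
  \mathcal{I}(y) \le \Phi(x), \qquad L \, d(x, y) \le \lambda \varphi(x).
\end{equation}
\end{lemma}

\begin{proof}
Choose $b$ with $L / \lambda < b < a$. Arbitrarily close to any $y \in S \setminus \Omega$ there are points
$z \in A \cap V$ with
\begin{equation} \label{Descent}
  \varphi(z) < \varphi(y) - b \, d(z, y), \qquad \Phi(z) < \Phi(y) - (\lambda b - L) \, d(z, y).
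\end{equation}
Indeed, \eqref{Inclusion} and assumption 2 provide points satisfying the first inequality, and the second one
follows from it and from $\mathcal{I}(z) \le \mathcal{I}(y) + L \, d(z, y)$. Thus
$\Phi^{\downarrow}_A(y) \le L - \lambda b < 0$, which is the first claim.

Now let $x \in S$. The set $Y = \{ z \in A \mid \Phi(z) \le \Phi(x) \} \subset S$ is closed, because $A$ is closed
and $\Phi$ is l.s.c. on $A$. So $Y$ is complete. Let $y \in Y$ be the point given by Proposition~\ref{Prp_Ekeland}
for $g = \varphi|_Y$. If $y \notin \Omega$, take $z$ as in \eqref{Descent}. The second inequality there shows that
$z \in Y$, and then the first contradicts the choice of $y$. Hence $y \in \Omega$, so that
$\mathcal{I}(y) = \Phi(y) \le \Phi(x)$. Finally, $L \, d(x, y) \le \lambda b \, d(x, y) \le \lambda \varphi(x)$.
\end{proof}

\noindent\textbf{Proof of parts 1 and 2.} We have $\Phi \ge \mathcal{I}^*$ on $S$ by \eqref{Replacement}, and
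$\Phi \ge c > \mathcal{I}^*$ on $A \setminus S$. As $\Phi = \mathcal{I}$ on $\Omega$, the optimal values are equal,
and the two problems have the same global solutions in $\Omega$. Any global solution of \eqref{Penalised} lies in
$S$ and is inf-stationary, so it does belong to $\Omega$ by the lemma. \qed

\medskip

\noindent\textbf{Proof of parts 3 and 4.} If $x^* \in S$ is a local minimiser or an inf-stationary point of $\Phi$
on $A$, then $x^* \in \Omega$ by the lemma. Either property persists when $A$ is replaced by its subset $\Omega$,
where $\Phi = \mathcal{I}$.

For the converse, let $x^* \in S \cap \Omega$. If $x^*$ is not a local minimiser (respectively, is not
inf-stationary) for $\Phi$ on $A$, then for $\varepsilon = 0$ (respectively, for some $\varepsilon > 0$) there is a
sequence $x_n \to x^*$ in $A$ with
$$
  \Phi(x_n) < \mathcal{I}(x^*) - \varepsilon \, d(x_n, x^*).
$$
In particular, $x_n \in S$. Let $y_n \in \Omega$ correspond to $x_n$ as in \eqref{Replacement}. Since
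$x_n, x^* \in V$,
$$
  L \, d(x_n, y_n) \le \lambda \varphi(x_n) < \mathcal{I}(x^*) - \mathcal{I}(x_n) \le L \, d(x_n, x^*).
$$
By the triangle inequality $d(y_n, x^*) \le 2 d(x_n, x^*)$. Therefore $y_n \to x^*$ and
$$
  \mathcal{I}(y_n) \le \Phi(x_n) < \mathcal{I}(x^*) - \frac{\varepsilon}{2} \, d(y_n, x^*),
$$
which also shows that $y_n \ne x^*$. Thus $x^*$ is not a local minimiser (respectively, is not inf-stationary) for
$\mathcal{I}$ on $\Omega$. \qed

\begin{remark}
Assumption 3 was used only to obtain \eqref{Inclusion}, and the Lipschitz inequality was used only between points of
$A$. Suppose, in place of assumptions 1--3, that $\mathcal{I}$ is Lipschitz continuous with constant $L$ on $A$,
that $\varphi$ is finite on $A$, and that $\varphi^{\downarrow}_A \le - a$ on $A \setminus \Omega$. Then the same
proof, with $S = V = A$, gives complete exactness on the whole of $A$ for every $\lambda > L / a$. This recovers the
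companion result \cite[Theorem~2]{PartII}.
\end{remark}

\section{Conclusions}

All four statements of the Dolgopolik--Fominyh theorem follow from one application of Ekeland's principle at a fixed
value of the penalty parameter. Working on a sublevel set of the penalty function has two effects. It keeps the
argument inside the region where the assumptions hold, so that no localisation to a ball and no continuity of the
penalty term are required. It also bounds the objective function at the feasible point produced, so that no
separate estimate of this function is required. Since the assumptions have only been weakened,
Theorem~\ref{MainTheorem} can replace the Main Theorem in each of its applications in \cite{DF,PartII}.

\section*{Appendix. The Proof of Proposition~\ref{Prp_Ekeland}}

The following nested sets argument is classical, and is included only to keep the paper self-contained. For
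$u \in Y$ put
$$
  T(u) = \{ z \in Y \mid g(z) + b \, d(z, u) \le g(u) \}.
$$
This set is closed and contains $u$. By the triangle inequality, $v \in T(u)$ implies $T(v) \subset T(u)$. Starting
from $u_0 = x$, choose $u_{n + 1} \in T(u_n)$ with $g(u_{n + 1}) \le \inf_{T(u_n)} g + 2^{-n}$. Every
$z \in T(u_{n + 1}) \subset T(u_n)$ then satisfies
$$
  b \, d(z, u_{n + 1}) \le g(u_{n + 1}) - g(z) \le 2^{-n}.
$$
So the nonempty closed sets $T(u_n)$ are nested and their diameters tend to zero. Since $Y$ is complete, they have
exactly one common point $y$. From $y \in T(x)$ and $g(y) \ge 0$ we get $b \, d(x, y) \le g(x)$. From
$T(y) \subset \bigcap_n T(u_n) = \{ y \}$ we get $g(z) > g(y) - b \, d(z, y)$ for all $z \ne y$. \qed

\end{document}
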